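# Optimal estimation of the asymptotic covariance of a Markov chain, with application to temporal difference learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the covariance matrix in the Markov chain central limit theorem can be estimated from one trajectory of length $n$. For chains on $S$ states with a fixed spectral gap, the minimax squared Frobenius risk is of order
$$\frac1n\min\Big\{1+\frac Sn,\ \log n\Big\},$$
in every dimension and with no lower bound on the stationary probabilities. Uniformly efficient estimation is possible if and only if $S=o(n)$. One estimator attains both limits without knowing $S$: it averages a lag-window estimator over all trajectories having the observed transition counts. The same conclusions hold for the asymptotic covariance of averaged Temporal Difference (TD) learning with linear function approximation, which answers a question of Wu, Wei and Rinaldo.

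## 1 Introduction

Averages along a Markov trajectory are the basic output of MCMC, steady-state simulation and Reinforcement Learning (RL). Attaching error bars to them requires a Gaussian approximation and an estimate of its covariance.

The first ingredient has advanced quickly. Wu, Wei and Rinaldo (2025) proved Berry–Esseen bounds for Markov chain induced martingales and for TD learning, and later work includes Zhang and Xie (2026) and Cai, Qin and Zhang (2026). Wu, Wei and Rinaldo leave the second ingredient open. They ask for an estimator of the limiting covariance, for its convergence rate and, ideally, for efficiency.

Two kinds of estimators are available. Time series methods ignore the states and reach squared error $(\log n)/n$. Model-based methods reach $1/n$ on a fixed finite chain. Neither fact tells us what is possible in the regime typical of RL, where the number of states is comparable to the sample size or larger and many states are never visited.

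**Summary of the contributions.**

- Theorem 3.1 gives the minimax rate for every sample size and every number of states. The parametric rate is attainable exactly when $S=O(n)$. Once $S\gtrsim n\log n$, observing the states no longer improves the rate.
- Theorem 3.2 gives a dimension-free, non-asymptotic expansion of a new estimator around a Markov chain induced martingale.
- Theorem 3.3 shows that this estimator is efficient at every countable-state chain with a spectral gap, and uniformly efficient whenever any estimator is.
- Theorem 4.1 transfers these results to TD learning.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. An *edge function* is a function $g$ of two states. For such a function, $g_t=g(s_{t-1},s_t)$ and $\bar g=n^{-1}\sum_{t=1}^ng_t$. The constants $c,C$, and those implicit in $\asymp$, depend only on the parameter $\lambda$ below and may change from line to line.

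## 2 Rearrangements of a Markov trajectory

We observe $s_0,\dots,s_n$ under the following condition.

**Assumption 1.** The sequence $(s_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a countable space $\mathcal S$, with kernel $P$ and marginal law $\mu$. For some $\lambda\in(0,1)$, we have $\|Pg\|_\mu\le\lambda\|g\|_\mu$ whenever $\mu(g)=0$. The edge function $f:\mathcal S^2\to\mathbb R^d$ satisfies $\|f\|\le1$.

Reversibility is not assumed. If $s_0\sim\nu$ instead, our risk upper bounds hold with an extra factor $\|\mathrm d\nu/\mathrm d\mu\|_\infty$. The target is the limiting covariance of $\sqrt n\,\bar f$,
$$\Gamma=\sum_{k\in\mathbb Z}\operatorname{Cov}(f_0,f_k).$$

**The estimator.** We start from the lag-window estimator
$$\widehat\Gamma_K=\frac1n\sum_{\substack{1\le t,t'\le n\\|t-t'|\le K}}(f_t-\bar f)(f_{t'}-\bar f)^\top,\qquad\text{where }\lambda^K\le\frac1n\text{ and }K\le n^{1/6}.\tag{1}$$

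A *rearrangement* of $s=(s_0,\dots,s_n)$ is a sequence with the same first state and the same multiset of transitions. Let $[s]$ be the finite set of rearrangements. For a statistic $\Phi$, put
$$(\mathsf R\Phi)(s)=\frac1{|[s]|}\sum_{s'\in[s]}\Phi(s').$$
All members of $[s]$ have the same probability, whatever $P$ is. Hence $\mathsf R$ is a conditional expectation that can be evaluated without knowing $P$. It contracts $L^2$ and fixes $\bar g$ for every edge function $g$. Our estimator is the Rao–Blackwellization
$$\widehat\Gamma^{\mathsf R}_K=\mathsf R\widehat\Gamma_K.$$
It uses only the observed values $f_t$ and the pattern of repeated states.

**Efficiency.** Let $\mathcal D_jX=\mathbb E[X\mid s_{j-1},s_j]-\mathbb E[X\mid s_{j-1}]$, and define the edge function
$$\psi_j=\sum_{t,t'\in\mathbb Z}\mathcal D_j\big[(f_t-\mathbb Ef_t)(f_{t'}-\mathbb Ef_{t'})^\top\big].\tag{2}$$
Appendix B.2 shows that the series converges and that $\|\psi_j\|_{L^2}\le C$. Since $\mathbb E[\psi_j\mid s_{j-1}]=0$, the partial sums of $\psi_j$ form a Markov chain induced martingale in the sense of Wu, Wei and Rinaldo (2025).

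On a finite chain, perturb $P$ to $P(1+\varepsilon g)$, where $\mathbb E[g_1\mid s_0]=0$. Termwise differentiation gives $\partial_\varepsilon\Gamma|_{\varepsilon=0}=\mathbb E[\psi_1g_1]$. Thus $\psi$ is the efficient influence function, in the framework of Greenwood and Wefelmeyer (1995). Accordingly, we call $\widehat\Gamma$ *efficient* if
$$\sqrt n\,(\widehat\Gamma-\Gamma-\bar\psi)\to0\quad\text{in probability}.$$
We call it *uniformly efficient* over a sequence of classes if this convergence is uniform over them.

## 3 Main results

Section 3.1 presents the statistical results. Section 3.2 presents the inequality behind the upper bounds.

### 3.1 Minimax rate and efficiency

Let $\mathcal M(S,\lambda)$ be the set of chains and functions satisfying Assumption 1 with at most $S$ states. Estimators may use the trajectory, the entire function $f$, and the values of $S$ and $\lambda$.

**Theorem 3.1 (Minimax rate).** *For all $n\ge2$, $d\ge1$ and $2\le S\le\infty$,*
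$$\inf_{\widehat\Gamma}\ \sup_{\mathcal M(S,\lambda)}\mathbb E\|\widehat\Gamma-\Gamma\|^2\asymp\frac1n\min\Big\{1+\frac Sn,\ \log n\Big\}.$$
*The lower bound still holds when the class is restricted to chains with $\sup_xd_{\mathsf{TV}}(P^t(x,\cdot),\mu)\le\lambda^t$ for all $t$.*

The proof is in Appendix B.3. For comparison, batch means have squared error of order $n^{-2/3}$ (Flegal and Jones, 2010). Flat-top lag windows reach $(\log n)/n$ when covariances decay geometrically (Politis and Romano, 1995). That rate is also familiar from the estimation of analytic spectral densities (Efromovich, 1998), but lower bounds for time series do not apply to a statistician who sees the Markov state.

For a fixed finite chain, the rate $1/n$ is attained by plug-in (Trevezas and Limnios, 2009) and by stochastic approximation (Agrawal, Prashanth and Maguluri, 2024), with constants depending on the chain. Theorem 3.1 shows that this rate persists uniformly up to $S\asymp n$. Learning $P$ itself requires $n\gg S^2$ (Hao, Orlitsky and Pichapati, 2018).

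The upper bound comes from a result for each individual chain, in which the number of states does not appear. Define the mass of the rare states,
$$\epsilon_M=\mu\{x:\mu(x)<1/M\}.$$
On $S$ states, $\epsilon_M\le S/M$.

**Theorem 3.2 (Martingale expansion of the estimator).** *Let Assumption 1 hold and let $K$ satisfy (1). For every $M\ge\sqrt n$ with $\epsilon_M\le1/4$,*
$$n\,\mathbb E\big\|\widehat\Gamma^{\mathsf R}_K-\Gamma-\bar\psi\big\|^2\le C\min\Big\{K,\ \frac Mn+\Big(\epsilon_M+\frac Mn\Big)^{1/4}\Big\}.\tag{3}$$

See Appendix B.2 for the proof. The parameter $M$ is used only in the analysis. The second bound in (3) does not involve $K$, so an overly long window does no harm to it. For instance, $K=\lceil\log^2n\rceil$ satisfies (1) for every $\lambda$ once $n$ is large.

**Theorem 3.3 (Threshold for efficiency).** *The estimator $\widehat\Gamma^{\mathsf R}_K$ is efficient at every fixed chain and function satisfying Assumption 1. It is uniformly efficient over $\mathcal M(S_n,\lambda)$ if $S_n/n\to0$. If $S_n/n\not\to0$, no estimator is uniformly efficient over these classes.*

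The proof is in Appendix B.4. Schick and Wefelmeyer (2002) constructed efficient estimators of joint distributions at fixed lags, under regularity conditions on the kernel. Here all lags must be handled together. That a finite information bound can be unattainable was shown, in other models, by Ritov and Bickel (1990).

### 3.2 A variance inequality for rearranged sums

The excess noise of $\widehat\Gamma_K$ consists of products $u_iv_j^\top$ with $i<j$, where the edge functions $u,v$ satisfy
$$\|u\|,\|v\|\le2,\qquad\mathbb E[u_i\mid s_i]=0,\qquad\mathbb E[v_j\mid s_{j-1}]=0.\tag{4}$$
These products are orthogonal, so the lags between $k$ and $2k$ can contribute variance of order $nk$. The next result shows that $\mathsf R$ removes most of it once $k$ exceeds $M/n$.

**Proposition 3.4 (Rearrangement removes long lags).** *Let Assumption 1 and (4) hold. Suppose that $1\le k\le n^{1/6}$, $\sqrt n\le M\le n^2$ and $\epsilon_M\le1/4$. Let $\mathcal I$ be any set of pairs $1\le i<j\le n$ with $k\le j-i<2k$, and put $V=\sum_{(i,j)\in\mathcal I}u_iv_j^\top$. Then*
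$$\mathbb E\|\mathsf RV\|^2\le Cnk\Big\{\min\big(\epsilon_M,k^{-2}\big)+\frac1{k^2}\Big(\frac Mn+\frac{M^2}{n^2}\Big)\Big\}.$$

The proof, in Appendix B.1, exchanges a short piece of trajectory lying between $u_i$ and $v_j$ with a long piece having the same endpoints. Averaging over the choice of each endpoint gains a factor $1/k$, and the two gains make the bound summable over dyadic $k$.

This exchange is the block switch of Diaconis and Freedman (1980). The closest statistical precedent is Calvin and Nakayama (1998), who reduce variance by permuting regenerative cycles. The matching kernel in our proof resembles the projection kernels of Robins et al. (2008).

**Computation.** A uniform element of $[s]$ can be drawn by the Eulerian trail algorithm of Kandel et al. (1996). Replacing $\mathsf R$ by an average over $N$ independent draws adds $N^{-1}\mathbb E\|\widehat\Gamma_K-\mathsf R\widehat\Gamma_K\|^2\le CK/(nN)$ to the risk. Hence $N=K$ draws preserve the rate, and $N/K\to\infty$ preserves efficiency.

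## 4 Application to TD learning with linear function approximation

Consider a chain as in Assumption 1, observed for $T$ steps. Let the rewards be $r(s)\in[0,1]$ and the discount factor $\gamma\in[0,1)$. Let the features satisfy $\|\phi(s)\|\le1$ and $\mathbb E_\mu[\phi\phi^\top]\succeq\lambda_0I$, where $\lambda_0\in(0,1]$. Put
$$A_t=\phi(s_{t-1})\big(\phi(s_{t-1})-\gamma\phi(s_t)\big)^\top,\qquad b_t=r(s_{t-1})\phi(s_{t-1}),$$
with means $A$ and $b$. The smallest singular value of $A$ is at least $a_0=(1-\gamma)\lambda_0$.

The Polyak–Ruppert average of the TD iterates estimates $\theta^\star=A^{-1}b$. Its asymptotic covariance, as in Wu, Wei and Rinaldo (2025), is
$$\Lambda^\star=A^{-1}\Big[\sum_{k\in\mathbb Z}\operatorname{Cov}(A_0\theta^\star-b_0,\ A_k\theta^\star-b_k)\Big]A^{-\top}.$$

To estimate it, let $\widehat\theta=\bar A^{-1}\bar b$. Define $\widehat\Lambda$ by applying $\widehat\Gamma_K^{\mathsf R}$, with $n=T$, to the residuals $\bar A^{-1}(A_t\widehat\theta-b_t)$. To keep moments finite, set $\widehat\Lambda=0$ if $\bar A$ has a singular value below $a_0/2$.

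**Theorem 4.1 (Optimal covariance estimation for TD learning).** *The bound (3) holds for $\widehat\Lambda-\Lambda^\star-\bar\Psi$, where $\Psi$ is the efficient influence function given in (C.1). The constant depends only on $\lambda$ and $a_0$.*

*Over all such problems with at most $S\ge2$ states, the minimax squared Frobenius risk for $\Lambda^\star$ is of order*
$$\frac1T\min\Big\{1+\frac ST,\ \log T\Big\},$$
*and uniformly efficient estimation is possible if and only if $S=o(T)$. Both impossibility statements hold already for $d=1$, $\phi\equiv1$ and uniformly ergodic chains.*

The proof is in Appendix C. The lower bounds use chains satisfying both the spectral gap and the mixing assumptions of Wu, Wei and Rinaldo (2025).

With $K\asymp\log T$, the error of $\widehat\Lambda$ is $O(\sqrt{\log T/T})$ on every countable state space. This is smaller than their Gaussian approximation bound of order $T^{-1/4}\log T$. Estimators built from the iterates alone (Roy and Balasubramanian, 2023; Samsonov et al., 2025) use less information and have slower polynomial guarantees.

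## 5 Discussion and future directions

For a fixed spectral gap, the difficulty of estimating the asymptotic covariance is governed by the ratio $S/n$. Uniform efficiency is possible when this ratio vanishes, and the parametric rate is attainable when it is bounded. Beyond that, the risk grows linearly in the ratio until it reaches the time series rate.

We have not determined the sharp dependence on $1-\lambda$. Our estimator also stores the trajectory, and it is open whether a streaming method can match it. Finally, the chains used for the $S/n$ lower bound are not reversible, so the rate over reversible chains remains to be found.

## A Preliminary facts

The time-reversed chain also satisfies Assumption 1, because an operator and its adjoint have the same norm. All members of $[s]$ end in the same state, so time reversal maps rearrangement classes to rearrangement classes.

For a centered edge function $g$ and $r\ge1$, the spectral gap gives $\|\mathbb E[g_{t+r}\mid s_t]\|_{L^2}\le\lambda^{r-1}\|g_1\|_{L^2}$. Hence every scalar edge function satisfies
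$$\operatorname{Var}\Big(\sum_{t=1}^kg_t\Big)\le Ck\,\mathbb Eg_1^2.\tag{A.1}$$

For $a,b\ge0$, define the backward and forward martingale differences
$$u^{(a)}_i=\mathbb E[f_{i-a}\mid s_{\ge i-1}]-\mathbb E[f_{i-a}\mid s_{\ge i}],\qquad v^{(b)}_j=\mathbb E[f_{j+b}\mid s_{\le j}]-\mathbb E[f_{j+b}\mid s_{\le j-1}].$$
They are edge functions satisfying (4), with $L^2$ norms at most $C\lambda^a$ and $C\lambda^b$. Since they are bounded,
$$\|u_i^{(a)}\|_{L^4}\le C\lambda^{a/2},\qquad\|v_j^{(b)}\|_{L^4}\le C\lambda^{b/2}.\tag{A.2}$$
We have $f_t-\mathbb Ef_t=\sum_{b\ge0}v^{(b)}_{t-b}$. Burkholder's inequality, applied for each $b$, therefore gives
$$\Big\|\sum_{t=1}^k(f_t-\mathbb Ef_t)\Big\|_{L^4}\le C\sqrt k.\tag{A.3}$$

**Lemma A.1 (Orthogonality).** *Let $u,v$ satisfy (4). For $i<j$, let $Z_{ij}$ be a bounded scalar function of $s_i,\dots,s_{j-1}$ and of a random element independent of the chain. Then the matrices $Z_{ij}u_iv_j^\top$ are orthogonal in $L^2$.*

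*Proof.* Condition on the independent element. The inner product of two terms is $Z_{ij}Z_{i'j'}\langle u_i,u_{i'}\rangle\langle v_j,v_{j'}\rangle$. If $i<i'$, its conditional mean given $s_{\ge i}$ vanishes. If $j<j'$, its conditional mean given $s_{\le j'-1}$ vanishes. ∎

Given $\mathcal S_0\subset\mathcal S$, the *censored* state equals $s_t$ if $s_t\in\mathcal S_0$, and a symbol $*$ otherwise.

**Lemma A.2 (Decoupling).** *Suppose $|\mathcal S_0|\le M$. The joint law of $s_{\le0}$ and the censored states at times $r,\dots,r+n-1$ is within total variation distance $(nM+1)\lambda^r$ of the product of its marginals.*

*Proof.* Let $\xi$ record the time and place of the first visit to $\mathcal S_0$ in this segment, or the absence of a visit. It takes at most $nM+1$ values. For each value $z$, the spectral gap gives
$$\mathbb E\big|\mathbb P(\xi=z\mid s_{\le0})-\mathbb P(\xi=z)\big|\le\lambda^r.$$
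Given $\xi$, the censored segment is independent of $s_{\le0}$ by the Markov property. ∎

## B Proofs of the results on general Markov chains

### B.1 Proof of Proposition 3.4

We may assume that $n$ is large. Let $\mathcal S_0=\{x:\mu(x)\ge1/M\}$, so that $|\mathcal S_0|\le M$. Define
$$J(x,y)=\frac{\mathbf 1\{x=y\in\mathcal S_0\}}{\mu(x)}.$$
The spectral gap gives $P^r(x,x)\le\mu(x)+\lambda^r$. Therefore
$$\mathbb EJ(s_0,s_r)\le1+M\lambda^r,\qquad\|J(s_0,s_r)\|_{L^2}\le\sqrt M+M\lambda^{r/2}.\tag{B.1}$$

Every random variable below is bounded by a fixed power of $n$. By Lemma A.2, a censored segment may thus be treated as independent of everything at least $n^{1/4}$ steps earlier. The total error from doing so is at most $n^C\lambda^{n^{1/4}}$. The claimed bound absorbs this error, and we omit it.

Put $h=\lfloor n/34\rfloor$. Pairs with $i>n/2$ are handled by time reversal, which exchanges the roles of $u$ and $v$. By the triangle inequality over a bounded number of intervals, we may assume $t_0<i\le t_0+h$ for some $0\le t_0\le n/2$. From now on, time is measured from $t_0$. Thus $0<i\le h$ and $j\le2h$, and all times up to $17h$ are observed.

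**Step 1: choose the weights.** Fix $(i,j)\in\mathcal I$. Let $I^-$ and $I^+$ be the first and last $\lceil k/2\rceil$ times in $[i,j-1]$. Then $p\le q$ for all $p\in I^-$ and $q\in I^+$.

List the pairs $(p,p')\in I^-\times(7h,10h]$ in decreasing order of $p'$, breaking ties in a fixed way. Give each pair the provisional weight $8J(s_p,s_{p'})/(hk)$. Truncate these weights so that their running total stops when it reaches $1$. Call the result $w^-(p,p')$, and let $W^-\le1$ be the total.

Define $w^+(q,q')$ and $W^+$ in the same way on $I^+\times(14h,17h]$, using increasing order of $q'$. Because of these orderings, the product $w^-(p,p')w^+(q,q')$ depends only on the censored states at times in $[i,j-1]\cup[p',q']$.

Write $V=V_0+V_1$, where
$$V_0=\sum_{(i,j)\in\mathcal I}(1-W^-W^+)\,u_iv_j^\top,\qquad V_1=\sum_{(i,j)\in\mathcal I}\ \sum_{p,p',q,q'}w^-(p,p')\,w^+(q,q')\,u_iv_j^\top.$$

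**Step 2: bound $V_0$.** Decouple the segment $(7h,17h]$. Lemma A.1 gives
$$\mathbb E\|V_0\|^2\le16\sum_{(i,j)\in\mathcal I}\big[\mathbb P(W^-<1)+\mathbb P(W^+<1)\big].$$
Consider the event that more than half of the states indexed by $I^-$ lie outside $\mathcal S_0$. Its probability is at most $2\epsilon_M$ by Markov's inequality. It is also at most $Ck^{-2}$, by (A.3) applied to the indicator of $\mathcal S_0$.

Off this event, the function $g=\sum_{p\in I^-}J(s_p,\cdot)$ satisfies $\mu(g)\ge k/4$. If $W^-<1$, the sum of $g(s_t)$ is below $hk/8$ on each of the blocks $(7h,8h]$ and $(9h,10h]$. Decouple both blocks and apply Chebyshev's inequality with (A.1). Given $g$, the probability that both sums are this small is at most $C\|g\|_\mu^4/(hk^2)^2$.

Now $\|g\|_\mu^2=\sum_{p,r\in I^-}J(s_p,s_r)$. By (B.1), its $L^2$ norm is at most $Ck(k\sqrt M+M)\le CkM$. The same argument applies to $W^+$, so
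$$\mathbb E\|V_0\|^2\le Cnk\Big\{\min(\epsilon_M,k^{-2})+\frac{M^2}{n^2k^2}\Big\}.\tag{B.2}$$

**Step 3: switch blocks in $V_1$.** Fix $(i,j,p,q,p',q')$. The corresponding term vanishes unless $s_p=s_{p'}$ and $s_q=s_{q'}$. On that set, apply the map
$$s\mapsto(\dots,s_p;\ s_{p'+1},\dots,s_{q'};\ s_{q+1},\dots,s_{p'};\ s_{p+1},\dots,s_q;\ s_{q'+1},\dots).$$
This map is injective and preserves every rearrangement class. Put
$$\tilde q=p+q'-p',\qquad\tilde p=q'-(q-p),\qquad\tilde j=\tilde q+j-q.$$
The image is $\{s_p=s_{\tilde p},\ s_{\tilde q}=s_{q'}\}$. Edge $i$ stays in place, and edge $j$ moves to $\tilde j\in(4h,12h)$.

Transporting the term to the image does not change its average over any class. The transported term has the form $\tilde w\,u_iv_{\tilde j}^\top$, with
$$0\le\tilde w\le\frac{64}{h^2k^2}J(s_p,s_{\tilde p})J(s_{\tilde q},s_{q'}).$$
By Step 1, $\tilde w$ depends only on the censored states in $[i,\tilde j-1]$ and in $[\tilde p,q']\subset(13h,17h]$.

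The new indices $(i,\tilde j,p,\tilde q,\tilde p,q')$ determine the old ones. Summing the terms and renaming $\tilde j$ as $j$, we obtain
$$\mathsf RV_1=\mathsf R\tilde V,\qquad\tilde V=\sum_{0<i\le h}\ \sum_{4h<j<12h}Z_{ij}u_iv_j^\top.$$
Here $Z_{ij}$ depends only on the censored states in $[i,j-1]\cup(13h,17h]$, and
$$0\le Z_{ij}\le\frac{64}{h^2k^2}\sum_{p=i}^{i+k-1}\sum_{q=j-k}^{j-1}\varphi(s_p,s_q),\qquad\varphi(x,y)=\sum_{\substack{13h<t\le t'\le17h\\t'-t<2k}}J(x,s_t)J(y,s_{t'}).$$
Decoupling the last segment and applying Lemma A.1 gives $\mathbb E\|\tilde V\|^2\le16\sum_{i,j}\mathbb EZ_{ij}^2$.

**Step 4: bound the new weights.** The windows containing $p$ and $q$ are at least $h$ steps apart, so we decouple them too. Let $\varphi_1$ and $\varphi_2$ be the $\mu$-averages of $\varphi$ over its first and second arguments. Two applications of (A.1) give
$$\mathbb EZ_{ij}^2\le\frac C{n^4k^4}\,\mathbb E\Big[k^2\|\varphi\|^2_{\mu\otimes\mu}+k^4\big(\|\varphi_1\|_\mu^2+\|\varphi_2\|_\mu^2\big)\Big].\tag{B.3}$$

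Both $\varphi_1$ and $\varphi_2$ are at most $2k\sum_{13h<t\le17h}J(\cdot,s_t)$. By (B.1),
$$\mathbb E\|\varphi_1\|_\mu^2+\mathbb E\|\varphi_2\|_\mu^2\le Ck^2(n^2+nM).$$

Next,
$$\|\varphi\|^2_{\mu\otimes\mu}=\sum_{(t,t')}\sum_{(r,r')}J(s_t,s_r)J(s_{t'},s_{r'}).$$
Let $\ell=2k+\lceil n^{1/4}\rceil$. By Cauchy–Schwarz and (B.1), the terms with $|t-r|\le\ell$ have total mean at most
$$Cnk(\ell\sqrt M+M)^2\le CnkM^2.$$

In each remaining term, the two pairs can be decoupled. The total mean of these terms is then at most
$$n^2\sum_{x,y\in\mathcal S_0}\frac{\mu(x)}{\mu(y)}\Big(\sum_{0\le b<2k}P^b(x,y)\Big)^2.$$
This sum is the squared Hilbert–Schmidt norm of $\sum_{b<2k}P^b$ compressed to functions supported on $\mathcal S_0$. The operator is $2k$ times the projection onto constants, plus an operator of norm at most $C$. The display is therefore at most $Cn^2(k^2+M)$.

Since $k^3\le\sqrt n\le M$, the expectation in (B.3) is at most $Ck^3(n^2M+nM^2)$. Summing over at most $n^2$ pairs $(i,j)$ gives
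$$\mathbb E\|\tilde V\|^2\le\frac{Cn}k\Big(\frac Mn+\frac{M^2}{n^2}\Big).$$
Finally, $\mathsf RV=\mathsf R(V_0+\tilde V)$ and $\mathsf R$ contracts $L^2$. Together with (B.2), this proves the proposition. ∎

### B.2 Proof of Theorem 3.2

Subtracting $\mathbb Ef_1$ from $f$ changes none of $\widehat\Gamma_K,\Gamma,\psi,u^{(a)},v^{(b)}$. We may therefore assume that $f$ is centered and $\|f\|\le2$.

**Step 1: remove the sample mean.** Let $\mathcal W$ be the set of pairs in (1), and put $\Gamma^\circ=n^{-1}\sum_{(t,t')\in\mathcal W}f_tf_{t'}^\top$. All but at most $2K$ indices $t$ have exactly $2K+1$ partners. Hence
$$\|\widehat\Gamma_K-\Gamma^\circ\|\le CK\|\bar f\|^2+CK^2\|\bar f\|/n.$$
By (A.3), the right side has $L^2$ norm at most $CK/n$. Since $\|\operatorname{Cov}(f_0,f_k)\|\le C\lambda^{|k|}$, we also have $\|\mathbb E\Gamma^\circ-\Gamma\|\le C(\lambda^K+1/n)\le C/n$.

**Step 2: decompose each product.** Let $t\le t'$ and $X=f_tf_{t'}^\top$. The forward martingale difference of $X$ at time $j$ equals $\mathcal D_jX$ when $j\le t$. It equals $f_t\,v_j^{(t'-j)\top}$ when $t<j\le t'$. In the second case, telescoping gives
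$$f_t=\mathbb E[f_t\mid s_{j-1}]+\sum_{i=t}^{j-1}u_i^{(i-t)},$$
and the Markov property gives $\mathbb E[f_t\mid s_{j-1}]\,v_j^{(t'-j)\top}=\mathcal D_jX$. Also $\mathcal D_jX=0$ for $j>t'$. Therefore
$$X-\mathbb EX=\sum_j\mathcal D_jX+\sum_{t\le i<j\le t'}u_i^{(i-t)}v_j^{(t'-j)\top}.\tag{B.4}$$

We claim that
$$\|\mathcal D_jX\|_{L^2}\le C\lambda^{(|t-j|+|t'-j|)/2}.\tag{B.5}$$
For $t<j\le t'$, apply Hölder's inequality and $L^4$ bounds as in (A.2). For $j\le t$, note that $\mathbb E[X\mid s_{\le t}]$ is an edge function of $L^2$ norm at most $C\lambda^{t'-t}$. Applying $\mathcal D_j$ gains a further factor $C\lambda^{t-j}$. This proves (B.5). In particular, (2) converges and $\|\psi_j\|_{L^2}\le C$.

**Step 3: isolate the excess noise.** Sum (B.4) and its transpose over $\mathcal W$. Consider the orthogonal variables
$$\sum_{(t,t')\in\mathcal W}\mathcal D_j(f_tf_{t'}^\top)-\mathbf 1\{1\le j\le n\}\psi_j,\qquad j\in\mathbb Z.$$
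By (B.5), their $L^2$ norms are at most $C(\lambda^{|j|/4}+\lambda^{|n-j|/4}+\lambda^{K/4}\mathbf 1\{1\le j\le n\})$. Combining this with Step 1 gives
$$\widehat\Gamma_K-\Gamma-\bar\psi=U+U^\top+E,\qquad n\,\mathbb E\|E\|^2\le Cn^{-1/2},\tag{B.6}$$
where
$$U=\frac1n\sum_{a,b\ge0}\ \sum_{\substack{a<i<j\le n-b\\j-i\le K-a-b}}u_i^{(a)}v_j^{(b)\top}.$$

**Step 4: average over rearrangements.** For $k=1,2,4,\dots\le K$, let $V_{a,b,k}$ be the part of the inner sum with $k\le j-i<2k$. Lemma A.1 and (A.2) give
$$\mathbb E\|V_{a,b,k}\|^2\le Cnk\lambda^{a+b}.$$
The triangle inequality yields $n\mathbb E\|U\|^2\le CK$. Since $\mathsf R\bar\psi=\bar\psi$, the first bound in (3) follows. It also holds for $\widehat\Gamma_K$ itself.

For the second bound, we may assume $M\le n^2$. Put $R=1+M/n$ and $\vartheta=\min\{1,\epsilon_M+M/n\}$. The last display and Proposition 3.4 give
$$\mathbb E\|\mathsf RV_{a,b,k}\|^2\le Cnk\min\{\lambda^{a+b},\ \vartheta,\ R^2/k^2\}.$$
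For every $z>0$, the sum of $\sqrt k\min\{z,R/k\}$ over dyadic $k$ is at most $C\sqrt{zR}$. Take $z=(\lambda^{a+b}\vartheta)^{1/4}$ and sum over $a,b$. This gives
$$n\,\mathbb E\|\mathsf RU\|^2\le CR\vartheta^{1/4}\le C\big(M/n+\vartheta^{1/4}\big).$$
The remainder in (B.6) is absorbed because $M\ge\sqrt n$. ∎

### B.3 Proof of Theorem 3.1

**The upper bound.** Take $K=\lceil\log n/\log(1/\lambda)\rceil$, which satisfies (1) for large $n$. Apply Theorem 3.2 with $M=4S+n$, or use its first bound if $S=\infty$. Since $\mathbb E\|\bar\psi\|^2\le C/n$, the upper bound follows. For bounded $n$, the estimator $0$ suffices because $\|\Gamma\|\le C$.

**The parametric lower bound.** It suffices to take $d=1$. On $\{-1,1\}$, let $f(x,y)=x$ and $P(x,y)=(1+\vartheta xy)/2$. Then $\Gamma=(1+\vartheta)/(1-\vartheta)$. The trajectory laws at $\vartheta=\lambda/(2\sqrt n)$ and $\vartheta=0$ have Kullback–Leibler divergence at most $1/4$. Hence the minimax risk is at least $c/n$.

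Now put $L=\lfloor\min\{S/n,\ c_0\log n\}\rfloor$, where $c_0=c_0(\lambda)$ is small. It remains to prove the lower bound $cL/n$ when $L$, and hence $n$, exceeds a large constant. We use the second moment method for mixtures (Ingster and Suslina, 2003), conditionally on the trajectory.

Let $m=nL\le S$. We write $\Theta$ for any factor bounded by $(C^L\log n)^C$. Choose $c_0$ so that the finitely many such factors below are at most $n^{1/10}$ for large $n$.

**Step 1: construct a random chain.** Let $\rho=\min\{\lambda^2,1/8\}$. Give each $x\in[m]$ two out-edges, with independent uniform targets $F(x)=(F_1(x),F_2(x))$. Let $G$ be the adjacency matrix, counted with multiplicities. Put $Q=G/2$ and
$$P(x,y)=\rho Q(x,y)+(1-\rho)/m.$$
Thus the chain follows a random edge with probability $\rho$, and otherwise restarts uniformly.

Coupling at restarts gives $d_{\mathsf{TV}}(P^t(x,\cdot),\mu)\le\rho^t$. Also $\rho\mu Q\le\mu$. Hence, for $\mu(g)=0$,
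$$\|Pg\|_\mu^2=\rho^2\operatorname{Var}_\mu(Qg)\le\rho^2\mu Q(g^2)\le\rho\|g\|_\mu^2,$$
and Assumption 1 holds. Since $\mu(x)\ge(1-\rho)/m$, it suffices to bound the risk from below when $s_0$ is uniform.

For $\mathcal A\subset[m]$, let $Y(\mathcal A)=\sum_z8^{-\operatorname{dist}(z,\mathcal A)}$, where the distance is along directed paths from $z$. Write $Y_x=Y(\{x\})$. Lemma D.1 shows that
$$\mathbb Ee^{tY(\mathcal A)}\le e^{2t|\mathcal A|},\qquad0\le t\le1.\tag{B.7}$$
Call $F$ *good* if $\max_xY_x\le3\log m$. This fails with probability at most $e^2/m^2$. For good $F$, at most $\Theta$ vertices can reach any given vertex within $L$ steps.

**Step 2: construct two priors on $f$.** For a small constant $\delta\in(0,1)$, put
$$\beta_k=\frac{\delta\rho^{-k}}{\sqrt m},\qquad B_F=\sum_{k=1}^L\beta_k\big(G^k+(G^k)^\top\big).$$
For good $F$, the row sums give $\|B_F\|_{\rm op}\le\Theta/\sqrt m\le1/2$.

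Under $H_0$, draw $\zeta\sim N(0,I_m)$. Under $H_1$, draw $\zeta\sim N(0,I_m+\mathbf 1\{F\text{ good}\}B_F)$. Given $F$, the vector $\zeta$ is independent of the trajectory. Set $f(x,y)=f(x)=\sin\zeta_x$.

Let $N_x=\#\{0\le t<n:s_t=x\}$. Let $\mathcal O$ consist of the trajectory and the values $F(x)$ at all $x$ with $N_x\ge2$. We give the statistician both $\mathcal O$ and $\zeta$.

**Step 3: show that the targets are separated.** The function $P^kf-\rho^kQ^kf$ is constant. Therefore $|\Gamma-\Xi|\le2|\mu(f)|$, where
$$\Xi=\sum_{x,y}\alpha_{xy}f(x)f(y),\qquad\alpha_{xy}=\mu(x)\Big(\mathbf 1\{x=y\}+2\sum_{k\ge1}\rho^kQ^k(x,y)\Big).$$
Row $x$ of $\alpha$ sums to at most $2\mu(x)$. Decomposing at the last restart gives $\mu(x)\le Y_x/m$. Hence $\mathbb E\mu(x)^2\le C/m^2$ by (B.7).

Condition on $F$. Under either hypothesis, the Gaussian Poincaré inequality gives $\mathbb E(w^\top f)^2\le2\|w\|^2$ for every vector $w$. A second application gives
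$$\operatorname{Var}(\Xi\mid F)\le2\,\mathbb E\big[\|(\alpha+\alpha^\top)f\|^2\mid F\big]\le C\sum_x\mu(x)^2.$$
Consequently, under both hypotheses,
$$\mathbb E\big|\Gamma-\mathbb E[\Xi\mid F]\big|\le C/\sqrt m.\tag{B.8}$$

Let $\kappa=(1-e^{-2})/2$. Under $H_0$,
$$\mathbb E[\Xi\mid F]=\kappa+2\kappa\sum_x\mu(x)\sum_{k\ge1}\rho^kQ^k(x,x).$$
Forward exploration gives $\mathbb P(Q^k(x,x)>0)\le2^{k+1}/m$. By Cauchy–Schwarz, the last term has mean at most $C/\sqrt m$.

If $\zeta$ has covariance $\Sigma$, then $\mathbb Ef(x)f(y)=e^{-(\Sigma_{xx}+\Sigma_{yy})/2}\sinh\Sigma_{xy}$. Under $H_1$, with $F$ good, these expectations are nonnegative and the diagonal ones are at least $\kappa$. They are at least $e^{-2}\beta_k$ whenever $Q^k(x,y)>0$ and $k\le L$. Therefore
$$\mathbb E[\Xi\mid F]\ge\kappa+2e^{-2}\delta L/\sqrt m.$$
By (B.8), each of the following holds with probability at least $0.9$:
$$\Gamma\le\kappa+\frac C{\sqrt m}\ \text{ under }H_0,\qquad\Gamma\ge\kappa+\frac{2e^{-2}\delta L-C}{\sqrt m}\ \text{ under }H_1.\tag{B.9}$$

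**Step 4: show that the data laws are close.** The law of $(F,\mathcal O)$ is the same under both hypotheses. The trajectory likelihood factorizes over the rows of $P$, so the $F(x)$ are independent given $\mathcal O$. Their conditional laws are as follows.

- If $N_x=0$, then $F(x)$ is uniform.
- If $N_x=1$ and the observed successor is $y$, draw two uniform targets. With probability $\rho$, overwrite a randomly chosen one by $y$.
- If $N_x\ge2$, then $F(x)$ is known.

Let $F'$ be a conditionally independent copy of $F$ given $\mathcal O$. Put $X=\operatorname{Tr}(B_FB_{F'})\ge0$.

Relative to $N(0,I)$, the likelihood ratios of $N(0,I+B)$ and $N(0,I+B')$ have inner product $\det(I-BB')^{-1/2}$. If $F$ and $F'$ are both good, this is at most $\exp(X/2+\Theta/m)$. Otherwise the inner product equals $1$.

On good pairs, $X\le\Theta$. On the same set, $X$ is $(\Theta/m)$-Lipschitz for Hamming distance in the $2m$ coordinates $F(x),F'(x)$. Indeed, each changed coordinate affects at most $\Theta$ rows of each $G^k$, the rows sum to at most $2^L$, and $\beta_k\le\Theta/\sqrt m$.

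As in Combes (2015), extend $X$ from good pairs to a function $\tilde X$ with values in $[0,\Theta]$ and the same Lipschitz constant. The bounded differences inequality gives
$$\log\mathbb E\big[e^{\tilde X/2}\mid\mathcal O\big]\le\tfrac12\mathbb E[\tilde X\mid\mathcal O]+\Theta/m.$$
Apply $\mathrm{KL}\le\log(1+\chi^2)$ conditionally on $\mathcal O$, and then average. The two laws of $(\mathcal O,\zeta)$ satisfy
$$\mathrm{KL}(H_1\,\|\,H_0)\le\tfrac12\mathbb EX+\Theta/m\le C\delta^2+\Theta/m,$$
where the last inequality is Lemma D.2.

**Completing the proof.** Choose $\delta$ small enough that the total variation distance is at most $1/2$ for large $n$. When $L$ exceeds a sufficiently large constant, the thresholds in (B.9) are separated by $cL/\sqrt m$. Under one of the two priors, any estimator errs by half this separation with probability at least $0.15$. Its worst-case risk is therefore at least $cL^2/m=cL/n$. ∎

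### B.4 Proof of Theorem 3.3

For a fixed countable chain, $\epsilon_M\to0$ as $M\to\infty$, so take $M=\sqrt n$ in (3). If $S_n=o(n)$, take $M=\sqrt{nS_n}$. This proves both positive statements.

For the converse, pass to a subsequence on which $S_n\ge c_1n$ for some $c_1>0$. Put $m=\lfloor c_1n/4\rfloor$ and $\varepsilon=n^{-1/4}$. Use states $(i,\sigma)$ with $i\in\{\pm1,\dots,\pm m\}$ and $\sigma=\pm1$. Let $f$ be the coordinate $\sigma$ of its first argument. For signs $\omega_i$ satisfying $\omega_{-i}=-\omega_i$, define
$$P_\omega\big((i,\sigma),(j,\sigma')\big)=\frac{1+\varepsilon\sigma\sigma'(\omega_i+\omega_j)}{4m}.$$
This chain has uniform stationary law, and its norm on centered functions is $\varepsilon$. It maps the function $\sigma$ to $\varepsilon\sigma\omega_i$, and $\sigma\omega_i$ to $\varepsilon\sigma$. Hence
$$\Gamma_\omega=1+\frac{2\varepsilon^2}{1-\varepsilon^2}.$$
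The independent uniform chain $P_0$ has $\Gamma_0=1$ and influence function $\psi^0=2\sigma\sigma'$.

As $\varepsilon\to0$, each term of (2) converges uniformly to its value at $P_0$. By (B.5), $\psi^\omega-\psi^0\to0$ in $L^2$, uniformly in $\omega$. Both functions have mean zero under $P_\omega$. Thus (A.1) gives $\sqrt n(\bar\psi^\omega-\bar\psi^0)\to0$ in probability under $P_\omega$.

For a uniformly efficient estimator, the statistic $\sqrt n(\widehat\Gamma-1-\bar\psi^0)$ would therefore tend to $0$ under $P_0$. It would tend to $2$ under the uniform mixture of the $P_\omega$.

Under $P_0$, the products $\sigma_{t-1}\sigma_t$ are independent signs, independent of the indices $i_t$. The likelihood ratio of the mixture thus has second moment
$$\mathbb E\prod_{t=1}^n(1+\varepsilon^2\xi_t),\qquad\xi_t=(\omega_{i_{t-1}}+\omega_{i_t})(\omega'_{i_{t-1}}+\omega'_{i_t}),$$
where $\omega,\omega'$ are independent. Given these signs, the $\xi_t$ are bounded and have mean $2m^{-1}\sum_{i=1}^m\omega_i\omega_i'$. Those with even indices are independent, as are those with odd indices.

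By Cauchy–Schwarz and Hoeffding's lemma, the second moment is at most
$$\exp\big(Cn\varepsilon^4+2n^2\varepsilon^4/m\big)=O(1).$$
Events of vanishing probability under $P_0$ therefore have vanishing probability under the mixture. This contradicts the two limits above. ∎

## C Proof of the result on TD learning

Regard $z_t=(A_t,b_t)$ as a Euclidean vector, of norm at most $3$. Let $z$ be its mean and $\Gamma_z$ its asymptotic covariance. Let $\widehat\Gamma_z$ be the rearrangement estimator and $\psi$ the influence function for $\Gamma_z$.

For $z'=(A',b')$ with $A'$ invertible, define the linear map
$$H(z'):(D,e)\mapsto A'^{-1}\big(DA'^{-1}b'-e\big).$$
Then $\Lambda^\star=H(z)\Gamma_zH(z)^\top$. Since $\bar z$ is invariant under rearrangement, $\widehat\Lambda=H(\bar z)\widehat\Gamma_zH(\bar z)^\top$ unless truncation occurs.

Let $m_t=\sum_{b\ge0}v_t^{(b)}$ be the martingale part of $z_t-z$. The geometric decay of the $v^{(b)}$ gives $\|\bar z-z-\bar m\|_{L^2}\le C/T$. Write $H=H(z)$, and let $H'$ be its derivative at $z$. The chain rule gives the efficient influence function
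$$\Psi_t=H\psi_tH^\top+H'[m_t]\,\Gamma_zH^\top+H\,\Gamma_zH'[m_t]^\top.\tag{C.1}$$

Below, $\tilde C$ depends only on $\lambda$ and $a_0$. On the ball $\|z'-z\|\le a_0/2$, no truncation occurs, and $H$ and its first two derivatives have operator norms at most $\tilde C$. In particular, $\|\Psi_t\|_{L^2}\le\tilde C$.

Put $\Delta=\bar z-z$ and $E=\widehat\Gamma_z-\Gamma_z$. Taylor's formula gives
$$\big\|\widehat\Lambda-\Lambda^\star-HEH^\top-H'[\Delta]\Gamma_zH^\top-H\Gamma_zH'[\Delta]^\top\big\|\le\tilde C\big(\|\Delta\|^2+\|\Delta\|\|E\|\big).$$
This also holds when $\|\Delta\|>a_0/2$, because the left side is always at most $\tilde C(1+\|E\|)$.

We have $\mathbb E\|\Delta\|^4\le C/T^2$, $\|E\|\le CK$ and $\mathbb E\|E\|^2\le CK/T$. By Cauchy–Schwarz, the second moment of the remainder is at most
$$\tilde CT^{-1}\sqrt{K^3/T}\le\tilde CT^{-5/4}.$$
After multiplication by $T$, this is absorbed by the right side of (3). Theorem 3.2 now gives the expansion. The upper bound on the risk and the efficiency claim follow as in Appendices B.3 and B.4.

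In all our lower bounds, $f$ is scalar and depends only on its first argument. Take $\phi\equiv1$ and $r=(1+f)/2$. Then
$$\Lambda^\star=\frac{\Gamma}{4(1-\gamma)^2},$$
and $\Psi$ is the same multiple of the influence function of $\Gamma$. The impossibility statements follow from Theorems 3.1 and 3.3. ∎

## D Proofs of the supporting lemmas

We use the construction of Appendix B.3.

**Lemma D.1.** *The variable $Y(\mathcal A)$ depends only on the values $F(z)$ with $z\notin\mathcal A$, and it satisfies (B.7).*

*Proof.* The first claim is immediate. Let $Z_r$ count the vertices at distance $r$ from $\mathcal A$, and reveal these layers in order. Given the layers up to $r$, each remaining vertex has two independent targets, uniform outside the layers $0,\dots,r-1$. Thus $Z_{r+1}$ is conditionally binomial with mean at most $2Z_r$.

For $0\le\theta\le1$, the conditional mean of $e^{\theta Z_{r+1}}$ is therefore at most $e^{4\theta Z_r}$. It follows that
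$$\exp\Big(t\sum_{j<r}8^{-j}Z_j+2t\,8^{-r}Z_r\Big)$$
is a supermartingale. It starts at $e^{2t|\mathcal A|}$ and eventually equals $e^{tY(\mathcal A)}$. ∎

**Lemma D.2.** *If $L$ exceeds a sufficiently large constant, then $\mathbb E\operatorname{Tr}(B_FB_{F'})\le C\delta^2+\Theta/m$.*

*Proof.* Let $G'$ be the adjacency matrix of $F'$. Then
$$\operatorname{Tr}(B_FB_{F'})=2\sum_x\sum_{k,k'=1}^L\beta_k\beta_{k'}\Big[\big(G^k(G'^{k'})^\top\big)_{xx}+\big(G^kG'^{k'}\big)_{xx}\Big].$$
Each $x$ contributes at most $\Theta/m$.

**Step 1: reduce to common paths.** Draw five independent uniform out-edges at every vertex in advance. Two are the edges of $F$. One supplies the target if the first exit from the vertex is a restart. The other two are the fresh edges used in sampling $F'$. By the description of the conditional law, each edge of $F'$ is one of these five.

Call $x$ *regular* if all paths of length at most $6L$ from $x$ in this larger graph, including the empty path, have distinct endpoints. Forward exploration shows that $x$ is irregular with probability at most $5^{12L+2}/m$. Irregular vertices therefore contribute at most $\Theta/m$ in expectation.

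For regular $x$, the second term in the bracket vanishes. The first vanishes unless $k=k'$, and then it counts the paths from $x$ whose edges are common to $F$ and $F'$.

Define $w(0)=0$, $w(1)=\rho$ and $w(N)=1$ for $N\ge2$. Condition on the larger graph and the evolution of the chain. A given edge of $F$ at $y$ is common with probability at most $w(N_y)$, independently over distinct $y$.

Fix $x_0$ and one of the $2^k$ sequences of edge choices. Let $x_0,\dots,x_{k-1}$ be the vertices from which the resulting $F$-path takes its steps. Let $\mathcal T$ be the event that all $F$-paths of length at most $6L$ from $x_0$ have distinct endpoints. It suffices to prove
$$\mathbb E\Big[\mathbf 1_{\mathcal T}\prod_{a=0}^{k-1}w(N_{x_a})\Big]\le\frac CL\Big(\frac{\rho^2}2\Big)^k.\tag{D.1}$$
Indeed, multiplying by $2m2^k\beta_k^2$ and summing over $k\le L$ gives $C\delta^2$.

**Step 2: Poissonize the runs.** Condition on $F\in\mathcal T$. The trajectory is a concatenation of independent runs. Each run starts uniformly, moves according to $Q$, and ends with probability $1-\rho$ at each step.

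The first $n$ runs cover all visits counted by the $N_x$. Since $w$ is nondecreasing and $\mathbb P(\operatorname{Poisson}(2n)\ge n)\ge1/2$, we lose at most a factor $2$ by counting the visits of $\operatorname{Poisson}(2n)$ runs instead.

Put $\mathcal A=\{x_0,\dots,x_{k-1}\}$. The numbers of runs that first meet $\mathcal A$ at the various $x_a$ are independent Poisson variables. Their means $\nu_a$ satisfy
$$\nu:=\sum_a\nu_a\le\frac{2Y(\mathcal A)}L,\qquad\nu_0\le\frac{2Y_{x_0}}L.$$

On $\mathcal T$, a run can leave the path and return to $\mathcal A$ only if it survives $5L$ steps after first meeting $\mathcal A$. The probability that some run does this is at most $\nu\rho^{5L}$. Otherwise the visit counts equal $N_0',\dots,N'_{k-1}$, the counts from each run's first stay on the path. These form the Markov chain
$$N'_0\sim\operatorname{Poisson}(\nu_0),\qquad N'_{a+1}=\operatorname{Binomial}(N'_a,\rho/2)+\operatorname{Poisson}(\nu_{a+1}).$$

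**Step 3: bound the product.** Let $g(N)=N+(2/\rho)N(N-1)$. Direct calculation gives
$$\mathbb E[g(N'_{a+1})\mid N'_a=N]=\frac\rho2N^2+(2N+1)\nu_{a+1}+\frac2\rho\nu_{a+1}^2.$$
Checking $N=0$, $N=1$ and $N\ge2$ separately yields
$$w(N)\,\mathbb E[g(N'_{a+1})\mid N'_a=N]\le\frac{\rho^2}2e^{C\nu_{a+1}}g(N).$$
We have $w\le g$ and $\mathbb Eg(N'_0)\le\nu_0e^{C\nu_0}$. Iteration therefore gives
$$\mathbb E\Big[\prod_{a=0}^{k-1}w(N'_a)\ \Big|\ F\Big]\le\Big(\frac{\rho^2}2\Big)^{k-1}\nu_0e^{C\nu}.$$

**Step 4: average over $F$.** Conditioning on the path reveals only edges leaving vertices of $\mathcal A$. Hence Lemma D.1 applies to $Y(\mathcal A)$. For $L$ large, it gives
$$\mathbb E[\mathbf 1_{\mathcal T}e^{2C\nu}]\le C',\qquad\mathbb E[\mathbf 1_{\mathcal T}\nu]\le4,\qquad\|\mathbf 1_{\mathcal T}\nu_0\|_{L^2}\le C'/L,$$
where $C'$ depends only on $\lambda$.

By Cauchy–Schwarz, the left side of (D.1) is at most $CL^{-1}(\rho^2/2)^k+8\rho^{5L}$. The second term is absorbed by the first, since $\rho\le1/8$ and $k\le L$. ∎
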